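# A Note on the Optimal Blow-up Size Linking Fractional Coloring and the LP for Maximum Weight Independent Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a graph class closed under deleting vertices and replacing vertices by cliques, whose $t$-vertex members satisfy $\chi_f\le\gamma(t)\omega$ for a non-decreasing function $\gamma$. Chalermsook and Vaz bound the integrality gap of the clique LP for Maximum Weight Independent Set on its $n$-vertex members by $(1+\epsilon)\gamma(N)$, where $N=O(n^2/\epsilon)$. We study the least factor $\Lambda(n,N)$ for which the bound $\Lambda(n,N)\gamma(N)$ always holds. We prove that it is $\Theta\big(\log n/\log(\frac Nn\log n)\big)$ for $n\le N\le n^2$, and $1+\Theta(n^2/N)$ for $n^2\le N\le 2^{cn}$, where $c>0$ is a constant. For each fixed integer $k\ge2$, it tends to $k$ when $n^{1+1/k}\ll N\ll n^{1+1/(k-1)}$. For $\gamma(t)=O(t^a)$ with fixed $0<a<1$, the worst possible gap is $\Theta(n^a\log^{1-a}n)$.

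*Keywords:* Fractional coloring, maximum weight independent set, integrality gap, imperfection ratio.

## 1 Introduction

An instance of Maximum Weight Independent Set (MWIS) consists of a graph $G=(V,E)$ and weights $w\in\mathbb R_{\ge0}^V$. Its optimum $\alpha(G,w)$ is the largest weight of an independent set. The clique relaxation is

$$\text{(LP)}\qquad \mathsf{LP}(G,w)=\max\Big\{w\cdot x:\ x\ge0,\ \sum_{v\in C}x_v\le1\text{ for every clique }C\Big\},$$

and we write $\mathsf{gap}(G)=\max_{w\neq0}\mathsf{LP}(G,w)/\alpha(G,w)$.

For $m\in\mathbb Z_{\ge0}^V$, the *blow-up* $G^m$ replaces each vertex $v$ by a clique of $m_v$ copies of $v$. It has $|m|=\sum_v m_v$ vertices. We allow $m_v=0$, as the proof in [2] does. Let $\gamma:[1,\infty)\to[1,\infty)$ be non-decreasing. A class is *$\gamma$-bounded* if it is closed under blow-ups and each $t$-vertex member $H$ satisfies $\chi_f(H)\le\gamma(t)\omega(H)$. Here $\chi_f$ is the fractional chromatic number and $\omega$ is the clique number.

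Chalermsook and Vaz [2, Theorem 1.1] give the bound $\mathsf{gap}(G)\le(1+\epsilon)\gamma(O(n^2/\epsilon))$ for the $n$-vertex members of such a class. Their converse, from gaps to colorings, keeps the number of vertices unchanged. The quadratic blow-up in the forward direction is costly when $\gamma$ grows: for $\gamma(t)=\sqrt t$, the resulting bound is trivial. This leads to the following question.

*How well do colorings of $N$-vertex graphs control (LP) on $n$-vertex graphs?*

Put

$$\mathsf{gap}_N(G)=\max_{1\le|m|\le N}\frac{\chi_f(G^m)}{\omega(G^m)},\qquad \Lambda(n,N)=\max_{|V(G)|\le n}\frac{\mathsf{gap}(G)}{\mathsf{gap}_N(G)}.$$

Then $\mathsf{gap}(G)\le\Lambda(n,N)\gamma(N)$ for every graph on at most $n$ vertices in a $\gamma$-bounded class. No smaller factor works, because the blow-ups of $G$ form a $\gamma$-bounded class with $\gamma(t)=\mathsf{gap}_t(G)$. Logarithms are natural, and asymptotic statements are for large $n$.

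**Theorem 1.1** *Let $G$ be an $n$-vertex member of a $\gamma$-bounded class.*

- *For every integer $k\ge1$ and $0<\epsilon\le1$, we have $\mathsf{gap}(G)\le(1+\epsilon)\,k\,\gamma(4n^{1+1/k}/\epsilon)$.*
- *For $n\le N\le n^2$, we have $\mathsf{gap}(G)=O\big(\log n/\log(\frac Nn\log n)\big)\gamma(N)$. In particular, $\mathsf{gap}(G)=O(\log n/\log\log n)\,\gamma(n)$.*
- *If $\gamma(t)=O(t^a)$ with fixed $0<a<1$, then $\mathsf{gap}(G)=O(n^a\log^{1-a}n)$.*

*If the promised fractional colorings can be found in polynomial time, then any given feasible solution of (LP) can be rounded within these factors, in time polynomial in the input size, $k$ and $1/\epsilon$.*

The case $k=1$ is the bound of [2]. Most of our work goes into the matching lower bounds.

**Theorem 1.2** *The following hold, with an absolute constant $c>0$.*

- *(a) For $n\le N\le n^2$, we have $\Lambda(n,N)=\Theta\big(\log n/\log(\frac Nn\log n)\big)$.*
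- *(b) Fix an integer $k\ge2$. If $N/n^{1+1/k}\to\infty$ and $N/n^{1+1/(k-1)}\to0$, then $\Lambda(n,N)\to k$.*
- *(c) For $n^2\le N\le2^{cn}$, we have $\Lambda(n,N)=1+\Theta(n^2/N)$.*
- *(d) For each $0<a<1$, some $\gamma$-bounded class with $\gamma(t)=O(t^a)$ contains, for every large $n$, a graph on at most $n$ vertices with gap $\Omega(n^a\log^{1-a}n)$.*

Thus any blow-up size $o(n^2)$ loses a factor of at least $2-o(1)$ in the worst case. Also, for a small constant $c'>0$ and $2^{-c'n}\le\epsilon\le c'$, a loss of $1+\epsilon$ requires $N=\Omega(n^2/\epsilon)$.

The parameter $\mathsf{gap}(G)$ is the *imperfection ratio* of Gerke and McDiarmid [8,9]. Their work contains the equivalence for unbounded $N$, invariance under complementation, multiplicativity under lexicographic products, and the formula for triangle-free graphs used below. Exact optima in fractional coloring are known to require exponentially large integers [7,13], whereas (c) concerns the rate of approximation.

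At $N=n$, the standard dyadic grouping loses $O(\log n)$. The third bound of Theorem 1.1 is that grouping combined with concavity. A related logarithmic loss separates $\chi_f$ from the Hall ratio [3,4,12], and those constructions also combine many scales. They compare arbitrary weights with $0/1$ weights, and that separation disappears once integer weights of total $O(n)$ are allowed. We know of no earlier lower bounds of the kind in Theorem 1.2.

## 2 The Trade-off

**Fractional Coloring $\Longrightarrow$ LP Gap:** We prove Theorem 1.1. Let $x$ be feasible for (LP). We may assume $w\cdot x\ge\max_v w_v$, since otherwise a heaviest vertex is a good enough solution.

Fix an integer $k\ge1$ and a number $t>2$, and put $R=n^{1/k}$. For $1\le j<k$, let $V_j=\{v:R^{-j}<x_v\le R^{1-j}\}$, and let $V_k$ contain the remaining vertices. For $v\in V_j$, set

$$m_v=\lfloor tR^jx_v\rfloor\le tR,\qquad x'_v=m_v/(tR^j).$$

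The error $x_v-x'_v$ is at most $x_v/t$ if $j<k$, and at most $1/(tn)$ if $j=k$. Hence $w\cdot x'\ge(1-2/t)\,w\cdot x$.

Take a nonempty $U\subseteq V_j$. The blow-up of $G[U]$ by $m$ has at most $tR|U|$ vertices and clique number at most $tR^j$. So it has a fractional coloring of total weight at most $\gamma(tR|U|)\,tR^j$. As in [2], averaging shows that some color class projects to an independent set of weight at least $\sum_{v\in U}w_vx'_v/\gamma(tR|U|)$.

Partition the sets $V_j$ into nonempty pieces $U$, and let $I$ be the heaviest independent set obtained from them. Then

$$(1-2/t)\,w\cdot x\le w(I)\sum_U\gamma(tR|U|).\tag{1}$$

For the first bound, take $t=4/\epsilon$ and use the nonempty $V_j$ as pieces. For the third, use the same pieces with $t=4$ and $k=\lceil\log_2n\rceil$. Then $R\le2$ and $\sum_j|V_j|^a\le k^{1-a}n^a$.

For the second bound, let $u=\frac Nn\log n$ and $K=\log n/\log u\ge1/2$. Take $t=4$ and $k=\lceil2K\rceil$, so that $R\le\sqrt u$. Cut each $V_j$ into as few pieces of size at most $\lfloor N/(4R)\rfloor$ as possible. For large $n$, this size limit is at least $N/(8R)$. The number of pieces is therefore at most

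$$k+8Rn/N\le k+8\log n/\sqrt u\le k+8K=O(K).$$

Each piece contributes at most $\gamma(N)$ to the sum in (1). Given the colorings, all these steps take polynomial time. $\square$

## 3 The Lower Bounds

**Tools:** For real $m\ge0$, let $\omega(G,m)$ be the largest weight of a clique, and let

$$\chi_f(G,m)=\max\{y\cdot m:\ y\ge0,\ \alpha(G,y)\le1\}.$$

For integral $m$, these equal $\omega(G^m)$ and, by LP duality, $\chi_f(G^m)$. The function $\chi_f(G,\cdot)$ is monotone, homogeneous and subadditive, and $\omega(G,m)\le\chi_f(G,m)\le|m|$. From the definitions (see also [8]),

$$\mathsf{gap}(G)=\max\{x\cdot y:\ x,y\ge0,\ \omega(G,x)\le1,\ \alpha(G,y)\le1\}=\max_{m\ne0}\frac{\chi_f(G,m)}{\omega(G,m)}.\tag{2}$$

So $\mathsf{gap}$ is invariant under complementation, monotone under induced subgraphs, and subadditive over vertex partitions. Moreover, $|V|/(\alpha(G)\omega(G))\le\mathsf{gap}(G)\le\chi(G)$.

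*Substituting* graphs $H_u$ for the vertices $u$ of $F$ means taking their disjoint union and joining $H_u$ completely to $H_v$ whenever $uv\in E(F)$. Call the result $G$, or $F[H]$ if all $H_u$ equal $H$. Given $m$ on $G$, put $q_u=\omega(H_u,m)$ and $c_u=\chi_f(H_u,m)$. Then

$$\omega(G,m)=\omega(F,q),\qquad \chi_f(G,m)=\chi_f(F,c).\tag{3}$$

The second identity holds because $\alpha(G,y)=\alpha(F,(\alpha(H_u,y))_u)$. Consequently, $\mathsf{gap}(G)/\mathsf{gap}(F)$ lies between $\min_u\mathsf{gap}(H_u)$ and $\max_u\mathsf{gap}(H_u)$.

We need two union bounds for the random graph $X=G(s,p)$ with $p\le1/2$. First,

$$\Pr[\text{some $t$-set spans at least $dt$ edges}]\le\Big[\frac{es}{t}\Big(\frac{etp}{2d}\Big)^d\Big]^t.\tag{4}$$

Second, let $\ell=\lceil3\log s/p\rceil$. The probability that some two disjoint $\ell$-sets have all edges or no edges between them is at most $2s^{2\ell}e^{-p\ell^2}=o(1)$.

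To *glue* disjoint graphs with $s$ vertices in total at density $p$, keep their own edges and add the edges of $X$ between different parts. With high probability:

(G) Every clique and every independent set of the glued graph has $\ell$ or more vertices in at most one part.

**Subquadratic Blow-ups:** We prove (a) and (b). We first build graphs whose gap is visible to small blow-ups only when the clique number lies in a prescribed window. We then combine $k$ such graphs with disjoint windows. Here $r$ is a large integer, and $o(1)$ refers to $r\to\infty$. The first lemma is a version of a construction of Erdős [5].

**Lemma 3.1** *For every real $s\ge r^7$, there is a triangle-free graph $A_s$ on at most $s$ vertices with $r\le\mathsf{gap}(A_s)\le r+1$, in which every set of at most $s/r^5$ vertices is $4$-colorable.*

*Proof.* Take $G(\lfloor s\rfloor,r^2/s)$. For $d=2$ and $t\le s/r^5$, the bound (4) is at most $(2/r)^t$. So with probability $1-o(1)$, all such sets induce $3$-degenerate graphs.

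For $j=\lceil s/(4r)\rceil$, the expected number of independent $j$-sets is at most $(4er\cdot e^{-r^2(j-1)/(2s)})^j=o(1)$. With probability at least $5/6$, there are at most $r^6$ triangles.

Fix an outcome with all three properties and delete a vertex from each triangle. At least $s/2$ vertices remain, with $\omega\le2$ and $\alpha\le s/(4r)$, so the gap is at least $r$. Now delete vertices until the gap is at most $r+1$. By subadditivity, each deletion lowers it by at most $1$. $\square$

Note that $\chi_f(A_s)\le2(r+1)$. The graph $H=A_s[\overline{A_{s'}}]$ has gap between $r^2$ and $(r+1)^2$. Call an integral weighting $m$ of $H$ *active* if $\chi_f(H,m)>6(r+1)\,\omega(H,m)$.

**Lemma 3.2** *If $m$ is active, then $q=\omega(H,m)$ satisfies $s'/r^7<q<r^5|m|/s$.*

*Proof.* Suppose $q\le s'/r^7$. Let $S$ be the support of $m$ in one copy of $\overline{A_{s'}}$. Integrality gives $\alpha(A_{s'}[S])\le q$, so $|S|\le2(r+1)q\le s'/r^5$. Thus $S$ induces a graph of gap at most $4$. By (3), $\chi_f(H,m)\le4(r+1)q$.

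Suppose instead that $|m|\le qs/r^5$. At most $s/r^5$ copies have total weight above $q$. Together they induce a graph of gap at most $4(r+1)$, so they contribute at most $4(r+1)q$ to $\chi_f(H,m)$. By (3), the other copies contribute at most $\chi_f(A_s)q\le2(r+1)q$. In neither case is $m$ active. $\square$

**Proposition 3.3** *For integers $2\le k\le\sqrt r$ and any $N\ge1$, some graph $G$ on at most $r^{19}N^{1-1/k}$ vertices satisfies $\mathsf{gap}(G)\ge(1-o(1))\,k\,\mathsf{gap}_N(G)$, uniformly in $k$ and $N$.*

*Proof.* Let $F$ be obtained by gluing $k$ parts $U_1,\dots,U_k$ at density $1/2$, each part being a disjoint union of $r$ copies of $K_r$. It has $kr^2\le r^3$ vertices. By (G), both $\alpha(F)$ and $\omega(F)$ are at most $r+O(k\log r)=(1+o(1))r$. Each part has gap $1$, so

$$(1-o(1))k\le\mathsf{gap}(F)\le k.$$

Put $R=N^{1/k}$, $s_i=r^8R^{k-i}$ and $s_i'=r^8R^{i-1}$. Form $G$ by substituting $A_{s_i}[\overline{A_{s'_i}}]$ for every vertex of $U_i$. Then $G$ has at most $r^{19}R^{k-1}$ vertices and $\mathsf{gap}(G)\ge(1-o(1))kr^2$.

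Let $m$ be integral with $1\le|m|\le N$. Put $Q=\omega(G,m)$ and use the notation of (3). Call $u$ active if the restriction of $m$ to $H_u$ is active. By Lemma 3.2, an active $u\in U_i$ satisfies

$$rR^{i-1}<q_u<R^i/r^3.$$

The inactive vertices contribute at most $6(r+1)kQ$ to $\chi_f(F,c)$. If there are active vertices, let $i$ be the largest index such that $U_i$ contains one. Then $Q>rR^{i-1}$, and the vertices of $U_i$ contribute at most $(r+1)^2Q$. Each active vertex in an earlier part has $q_u<Q/r^4$, so these contribute at most $r^3(r+1)^2Q/r^4$ in total.

Altogether, $\chi_f(G,m)\le(1+o(1))r^2Q$. $\square$

In (b), we have $N^{1-1/k}=o(n)$, so the proposition applies with $r\to\infty$ slowly. In (a), take $r=\lceil\log^2n\rceil$ and

$$k=\lfloor\log n/\log(r^{19}N/n)\rfloor\le\sqrt r.$$

If $k\ge2$, then $N^{1/k}\ge r^{19}N/n$, so the graph has at most $n$ vertices and gives the required bound. If $k\le1$, the bound $\Lambda\ge1$ suffices. Theorem 1.1 supplies both upper bounds. This proves (a) and (b).

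**Superquadratic Blow-ups:** The upper bound in (c) follows from Theorem 1.1 with $k=1$ when $N\ge4n^2$, and from (a) and monotonicity in $N$ otherwise. For the lower bound, we encode in a graph a sparse linear system that has no good small integer approximate solution. Below, $h$ is a large integer and all implied constants are absolute.

**Lemma 3.4** *There is a $\{0,\pm1\}$-matrix $B$ with $O(h)$ rows and columns, each having between $1$ and $O(1)$ nonzero entries, such that $B\xi^*=0$ for some nonzero $\xi^*\ge0$. Moreover, for every $\xi\ge0$:*

1. *if $\xi$ has fewer than $h/2$ nonzero entries, then $\|B\xi\|_1=\Omega(|\xi|)$;*
2. *if $\xi$ is integral and $|\xi|\le2^{h/4}$, then $\|B\xi\|_1=\Omega(\min(h,|\xi|))$.*

*Proof.* Fix a bounded-degree graph on $[h]$ with edge expansion $\Omega(1)$. Let $\theta=\sum_{i=1}^h\theta_i2^{i-1}$, with bits $\theta_i$ to be chosen. The rows of $B$ are the equations $z_i=z_j$ for all edges $ij$, together with

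$$x_0=0,\qquad x_i'=x_i,\qquad x_i+x_i'=x_{i-1}+\theta_iz_i\qquad(i\in[h]).$$

Setting all $z_i=1$ determines $\xi^*$.

Given $\xi\ge0$, let $D=\|B\xi\|_1$, and let $z$ be a median chosen among the $z_i$. Applying expansion to the level sets above and below $z$, and integrating, gives $\sum_i|z_i-z|=O(D)$. So the numbers $e_i=2x_i-x_{i-1}-\theta_iz$ satisfy

$$x_0+\sum_i|e_i|=O(D).$$

If $z=0$, then $\sum_{i\ge1}x_i\le x_0+\sum_ie_i=O(D)$, and hence $|\xi|=O(D)$. This proves the first assertion, and the second when $z=0$.

In the remaining case, $z$ is an integer in $[1,2^{h/4}]$. Telescoping gives

$$z\theta\equiv-x_0-\sum_i2^{i-1}e_i\pmod{2^h}.$$

For a small constant $\eta>0$, at most $2^{h/4}$ integer vectors $(x_0,e_1,\dots,e_h)$ have $\ell_1$-norm at most $\eta h$. For each such vector and each $z$, the congruence has at most $z\le2^{h/4}$ solutions $\theta$. This excludes at most $2^{3h/4}$ of the $2^h$ values of $\theta$. Any other value forces $D=\Omega(h)$. $\square$

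The encoding uses the conflict graph of partial assignments [6] and a simple case of Håstad's bounded-occurrence argument [10].

**Lemma 3.5** *For an absolute constant $0<\delta\le1$, there is a triangle-free graph $T$ on $O(h)$ vertices with $\chi_f(T)=8$, such that $\Delta(m)=8\alpha(T,m)-|m|$ satisfies the following for every $m\ge0$:*

1. *if $m$ has fewer than $h/2$ nonzero entries, then $\Delta(m)\ge\delta|m|$;*
2. *if $m$ is integral and $|m|\le2^{h/4}$, then $\Delta(m)\ge\delta\min(h,|m|)$.*

*Proof.* We first build a graph $T_0$ that may contain triangles. Introduce $\pm1$-valued variables $u_e,v_e$ for each row $e$ of $B$, and $y_{ej}$ for each nonzero entry $B_{ej}$.

For each column $j$ and sign $\tau$, define a *wheel* $W=(j,\tau)$. Its hub is a new variable $p_W$. Its rim is the cyclic sequence of literals $\lambda_1,\lambda_2,\dots$ obtained by concatenating the triples

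$$(u_e,\ B_{ej}v_e,\ \tau y_{ej})$$

over the rows $e$ with $B_{ej}\ne0$, in increasing order.

For each wheel $W$, rim position $i$ and sign $s$, the graph $T_0$ has a vertex $(W,i,s)$. It represents the partial assignment $p_W=\lambda_i=s$, $\lambda_{i+1}=-s$. Two vertices are adjacent if they disagree on a variable. Thus $\alpha(T_0,m)=\max_\sigma f(\sigma)$, where $f(\sigma)$ is the weight of the vertices satisfied by the full assignment $\sigma$. A uniform assignment satisfies each vertex with probability $1/8$, so $\chi_f(T_0)\le8$.

The indicator of $(W,i,s)$ is $(1+sp_W)(1+s\lambda_i)(1-s\lambda_{i+1})/8$. Writing $\mu_{W,i}=m(W,i,1)+m(W,i,-1)$, we obtain

$$g(\sigma):=4f(\sigma)+4f(-\sigma)-|m|=\sum_{W,i}\mu_{W,i}\,(p_W\lambda_i-p_W\lambda_{i+1}-\lambda_i\lambda_{i+1}).$$

Up to sign, the coefficients of this quadratic form are:

- $\mu_{W,i}-\mu_{W,i-1}$, for the hub and the $i$-th rim variable of $W$;
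- $\mu_{(j,+),i}-\mu_{(j,-),i}$, for a rim pair at positions $i,i+1$ that involves some $y_{ej}$;
- $\sum_jB_{ej}(\mu_{(j,+),i_j}+\mu_{(j,-),i_j})$ for $u_ev_e$, where $i_j$ is the position of $u_e$ in the wheels of column $j$.

Give every vertex belonging to column $j$ the weight $\xi_j^*$. Then all these coefficients vanish, and the odd-degree terms of $f$ cancel between $s=1$ and $s=-1$. Hence $f\equiv|m|/8$, which shows $\chi_f(T_0)=8$.

For general $m$, we have $\Delta:=8\alpha(T_0,m)-|m|\ge\max g$. Let $L$ be the sum of the absolute values of the coefficients of $g$. Each variable occurs in $O(1)$ monomials, so some family of variable-disjoint monomials carries $\Omega(L)$ of this sum. Choose $\sigma$ uniformly subject to making those terms positive. Every other monomial then has mean zero, so $L=O(\Delta)$.

Put $\xi_j=\mu_{(j,+),1}$. Since the wheels have bounded length, the first two kinds of coefficients give

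$$\sum_{j,\tau,i}|\mu_{(j,\tau),i}-\xi_j|=O(\Delta).$$

The third kind then gives $\|B\xi\|_1=O(\Delta)$. Also $|\xi|\le|m|=O(|\xi|+\Delta)$. The vector $\xi$ has no more nonzero entries than $m$, and it is integral if $m$ is. Lemma 3.4 now yields both assertions for $T_0$.

Finally, fix a triangle-free graph $J$ with $\chi_f(J)\ge8$, for instance from Lemma 3.1. Let $T=T_0\times J$ be the categorical product, in which two pairs are adjacent if they are adjacent in both coordinates. It is triangle-free. Zhu's theorem [14] states that $\chi_f(G\times H)=\min(\chi_f(G),\chi_f(H))$ for all graphs $G,H$, so $\chi_f(T)=8$.

Summing a weighting $m$ of $T$ over the fibers gives a weighting $\bar m$ of $T_0$ with $|\bar m|=|m|$ and $\alpha(T_0,\bar m)\le\alpha(T,m)$. So both assertions pass to $T$. $\square$

Let $A$ be any triangle-free graph. The program defining $\chi_f(\overline A,m)$ has constraints $0\le y\le1$ and $y_u+y_v\le1$ for $uv\in E(A)$. Such a program has a $\{0,\frac12,1\}$-valued optimum [11]. The set $S=\{y=1\}$ is independent in $A$ and has no edges to $S'=\{y=\frac12\}$. Therefore

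$$\chi_f(\overline A,m)=m(S)+\tfrac12m(S'),\qquad \omega(\overline A,m)\ge m(S)+\alpha(A[S'],m).\tag{5}$$

This gives the known bound $\mathsf{gap}(A)\le\max(1,\chi_f(A)/2)$. In particular, $\mathsf{gap}(T)=\mathsf{gap}(\overline T)=4$.

**Lemma 3.6** *Let $m\ge0$ be integral with $|m|\le2^{h/4}$.*

1. *If $q=\omega(T,m)$ and $|m|<\delta hq/16$, then $\chi_f(T,m)\le(4-\delta)q$.*
2. *If $q=\omega(\overline T,m)$, then $\chi_f(\overline T,m)\le4q-\frac\delta2\min(h,q)$.*

*Proof.* In the first case, fewer than $h/2$ vertices have weight above $\delta q/8$. By Lemma 3.5, they induce a graph with $\chi_f\le8/(1+\delta)$, and hence with gap at most $4/(1+\delta)\le4-2\delta$. The other vertices contribute at most $\chi_f(T)\cdot\delta q/8=\delta q$.

In the second case, (5) and Lemma 3.5 give

$$4q-\chi_f(\overline T,m)\ge3m(S)+\tfrac12\Delta(m|_{S'})\ge\tfrac\delta2\min\big(h,\,m(S)+m(S')\big).$$

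It remains to note that $m(S)+m(S')\ge\chi_f(\overline T,m)\ge q$. $\square$

Form $G$ from the cycle $C_5$ by substituting $\overline T$ for vertex $2$ and $T$ for the other four vertices. Choose $h=\Theta(n)$ so that $G$ has at most $n$ vertices. The standard formula

$$\chi_f(C_5,c)=\max(\omega(C_5,c),\,|c|/2)$$

gives $\mathsf{gap}(C_5)=5/4$, so $\mathsf{gap}(G)=5$.

Let $n^2\le N\le2^{h/4}$, let $m$ be integral with $1\le|m|\le N$, and put $Q=\omega(G,m)$. In the notation of (3), we have $c_u\le4q_u$, so $\omega(C_5,c)\le4Q$. The edges of $C_5$ give $|q|\le5Q/2$ and $|q|\le2Q+\min_uq_u$. There are three cases.

- If some $q_u\le Q/4$, then $|c|\le9Q$.
- If all $q_u>Q/4$ and $N<\delta hq_1/16$, then Lemma 3.6(1) gives $|c|\le10Q-\delta Q/4$.
- Otherwise, $q_2>Q/4$ and $Q\le64N/(\delta h)$. Lemma 3.6(2) gives $|c|\le10Q-\frac\delta2\min(h,Q/4)$, where $h/Q=\Omega(n^2/N)$.

In every case, $\chi_f(G,m)\le(5-\Omega(n^2/N))Q$. This proves (c).

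**Polynomial Coloring Bounds:** We prove (d). Put $b=(1+a)/2$ and let constants depend on $a$. Define

$$\varphi_s(t)=1+s^a\min(1,t/s)^b.$$

This function is non-decreasing. It satisfies $\varphi_s(t)\le2t^a$ for $t\ge1$, and $\varphi_s(\lambda t)\le\lambda^b\varphi_s(t)$ for $\lambda\ge1$.

We use the following theorem of Alon, Krivelevich and Sudakov [1]. If a graph has maximum degree at most $D$ and every neighborhood spans at most $D^2/f$ edges, where $2\le f\le D^2$, then its chromatic number is $O(D/\log f)$.

**Lemma 3.7** *For large $s$, some $s$-vertex graph $P_s$ has $\omega(P_s)=O(1)$, $\alpha(P_s)=O(s^{1-a})$, and $\chi(P_s[S])=O(\varphi_s(|S|))$ for every vertex set $S$.*

*Proof.* Take $G(s,p)$ with $p=s^{a-1}\log s$. With high probability, first moment bounds give the claims on $\omega$ and $\alpha$. Chernoff bounds give degrees at most $2sp$ and codegrees $O(sp^2+\log s)$. By (4) with $d=4tp+3\log s$, every $t$-set has average degree at most $8tp+6\log s$. Put $\eta=a(1-b)$. By (4) with $d=3/\eta$, every $t$-set with $tp\le s^{-\eta}$ is $O(1)$-colorable.

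Now let $t=|S|$ satisfy $tp>s^{-\eta}$. Then $\varphi_s(t)\ge\log s$, since $a-b(a+\eta)>0$. If $t\le t_0:=s/(\log s)^{1/(1-b)}$, then also $tp\le\varphi_s(t)$, and greedy coloring in a degeneracy order suffices.

If $t>t_0$, at least half of the vertices of $S$ have degree at most $D=20tp=s^{a+o(1)}$ within $S$. Every neighborhood spans $O(sp(sp^2+\log s))\le D^2/s^{\Omega(1)}$ edges. By [1], these vertices can be colored with $O(D/\log s)=O(s^at/s)$ colors. Repeat on the remainder until at most $t_0$ vertices are left. The sizes decrease geometrically, so the total is $O(s^at/s+\varphi_s(t_0))=O(\varphi_s(t))$. $\square$

For large $k$ and $i\in[k]$, put $s_i=2^{k+i}$, $s_i'=2^{2k-i}$ and $H_i=P_{s_i}[\overline{P_{s_i'}}]$. Each $H_i$ has $8^k$ vertices, with $\alpha(H_i)=O(s_i^{1-a})$ and $\omega(H_i)=O((s_i')^{1-a})$.

Let $n=k8^k$, and glue the $H_i$ at density $n^{-(1-a)/4}$ to obtain $G$. We may assume that (G) holds. By (4) with a large constant $d$, we may also assume that the added edges form an $O(1)$-colorable graph on every set of at most $k^{1/a}$ vertices.

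Set $x_v=(s_i')^{a-1}$ and $y_v=s_i^{a-1}$ on $H_i$. Since $k\ell=o(2^{k(1-a)})$, property (G) gives $\omega(G,x)=O(1)$ and $\alpha(G,y)=O(1)$. By (2),

$$\mathsf{gap}(G)=\Omega(x\cdot y)=\Omega(k8^{ka})=\Omega(n^a\log^{1-a}n).$$

It remains to show that $\chi_f(G,m)=O(N^aQ)$ for every nonzero integral $m$, where $N=|m|$ and $Q=\omega(G,m)$. Ignore parts of weight zero. Let $\rho_i=\chi_f(H_i,m)/Q$, and let $z_i\in[1,N]$ be the largest total weight of a copy of $\overline{P_{s_i'}}$ in $H_i$.

The support of $m$ in that copy has at most $z_i$ vertices. By Lemma 3.7, it is covered by $O(\varphi_{s_i'}(z_i))$ cliques of $G$. So for a constant $C\ge1$,

$$z_i\le CQ\,\varphi_{s_i'}(z_i).\tag{6}$$

At most $N/\tau$ copies have total weight above $\tau$. Using (3) and decomposing these total weights into level sets, we get

$$\rho_iQ=O\Big(\int_0^{z_i}\varphi_{s_i}(N/\tau)\,d\tau\Big)=O\big(z_i\,\varphi_{s_i}(N/z_i)\big).\tag{7}$$

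Together, (6) and (7) give $\rho_i=O(N^a)$. To bound $\sum_i\rho_i$, we split the indices into two groups.

*Indices with $z_i\le2CQ$.* Since $z\varphi_s(N/z)$ is non-decreasing in $z$, (7) gives

$$\rho_i=O(\varphi_{s_i}(N))=O\big(1+\min(s_i^a,\,N^bs_i^{a-b})\big).$$

The $s_i$ form a geometric progression, so these terms sum to $O(k+N^a)$.

*Indices with $z_i>2CQ$.* Here (6) gives both $z_i=O(Q(s_i')^a)$ and $z_i^{1-b}=O(Q(s_i')^{a-b})$. Put $\kappa_i=(s_i')^{1-a}/Q$. Using (7) and $1-a=2(1-b)=2(b-a)$, we obtain

$$\rho_i=O(N^az_i^{1-a}/Q)=O\big(N^a\min(\kappa_i^a,\,\kappa_i^{-1})\big).$$

The $\kappa_i$ form a geometric progression, so these terms sum to $O(N^a)$.

Thus $\chi_f(G,m)\le Q\sum_i\rho_i=O((k+N^a)Q)$, which suffices if $N^a\ge k$. If $N^a<k$, split the support of $m$ into $O(1)$ sets that contain no added edge. Each set induces a disjoint union of induced subgraphs of the $H_i$, and so contributes at most $Q\max_i\rho_i=O(N^aQ)$.

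The constants do not depend on $k$. Hence the blow-ups of all these graphs form a $\gamma$-bounded class with $\gamma(t)=O(t^a)$. Consecutive orders $k8^k$ differ by a bounded factor, so (d) follows for every large $n$. $\square$
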